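# Corrected AutoMS: Model Selection for Novelty Detection with Exact Error Rate Control at the Optimal Price

Claude

*Autonomous unpublished manuscript*

## Abstract

If we run $K$ novelty detectors and keep the one that reports the most outliers, how much does the false discovery rate (FDR) grow, and what is the cheapest repair? This selection rule, AutoMS, is known to control the FDR asymptotically, through a bound that is polynomial in $K$. We replace that bound by one that is logarithmic in $K$, and we give necessary and sufficient conditions for asymptotic control. We then obtain finite-sample control for exchangeable scores, with no stability assumption. With $m$ clean points, $n$ test points and $R$ discoveries, it suffices to lower the level $\alpha\le 1/2$ by $\sqrt{2\alpha L(1+n/m)/R}$, where $L=\log K+\frac12\log\log(eK)+10$. The correction needs no prior knowledge of $R$ and contains no iterated logarithm of the sample sizes. It is optimal, including its leading constant as $K\to\infty$: no valid procedure can always match the number of discoveries made with $L=\log K-\frac12\log\log K-O(1)$.

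## 1 Introduction

In novelty detection, a clean sample is used to find the outliers in a test sample. No labeled outliers are available, so it is hard to choose among algorithms and hyperparameters. Zhang et al. [1] proposed AutoMS, which calibrates every candidate detector at the same FDR level and keeps the one with the most discoveries. Their main theorem bounds the false discovery proportion (FDP) of the winner and gives asymptotic FDR control.

Two problems remain. (1) The theorem is restrictive. It requires $mK=o(n^{2/3})$, which excludes $m=n$ even for a single detector. (2) Later methods restore finite-sample validity by changing how the detector is selected. We know of no finite-sample guarantee that they keep the discoveries of the best candidate, and some of them can lose all the true ones (Sect. 5).

We address both problems by determining the price of selection. Our contributions are as follows.

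(1) Under the density and stability assumptions of [1], we prove FDP and FDR bounds for the Jackknife version of AutoMS that allow exponentially many detectors. The resulting conditions for asymptotic control are necessary and sufficient (Theorem 1).

(2) For exchangeable scores, an explicit correction gives $\mathrm{FDR}\le\alpha$ for all $m,n,K$ and any dependence among the detectors. The procedure is deterministic given the scores and returns the discoveries of one detector. On every dataset it makes at least as many discoveries as each candidate does at a slightly smaller level (Theorem 2).

(3) No procedure can offer this guarantee with an asymptotically smaller correction (Theorem 3).

## 2 Related Work

**FDR Control.** For one detector with exchangeable scores, the Benjamini–Hochberg (BH) procedure [2] on conformal p-values controls the FDR [3–5]. High-probability FDP bounds that are uniform over thresholds appear in [6, 7], and martingale bounds of this kind for independent p-values appear in [8]. A union bound extends such results to $K$ detectors. Turning them into FDR control, however, spends part of $\alpha$ on the failure probability and pays for uniformity over all thresholds. Theorem 2 avoids both costs.

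**Model Selection in Novelty Detection.** Besides [1], the closest works are [5, 9–12]. They obtain finite-sample FDR control by making the selection invariant under suitable permutations. In particular, Bai and Jin [10], Lee et al. [11] and Huo et al. [12] allow a different model for each test point. We keep the asymmetric rule "take the largest set" and bound its bias. For prediction sets, Yang and Kuchibhotla [13] bound the coverage lost by choosing the smallest of $K$ sets by a term of order $\sqrt{\log K/m}$. In our problem the effective sample size is proportional to the number of discoveries, which is random and is itself being maximized.

**Techniques.** Exponential martingales on a geometric grid of parameters are standard [14]. Our main step replaces the usual union bound over the grid by Harris's inequality [15]. To apply it with fixed sample sizes, we adapt Kane's argument for the sensitivity of intersections of unate functions [16] and use an urn comparison in the style of Diaconis and Freedman [17].

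## 3 Methodology: Corrected Model Selection

We observe a clean sample $\mathcal D=\{\tilde Z_j\}_{j=1}^m$ and a test sample $\mathcal U=\{Z_i\}_{i=1}^n$ with $n_0$ inliers and $n_1$ outliers. The clean points and test inliers are i.i.d. from $\mathbb P_0$, and are independent of the outliers. Write
$$\pi_0=\frac{n_0}{n},\qquad \pi_1=\frac{n_1}{n},\qquad p=\frac n{m+n},\qquad q=\frac m{m+n}.$$

### 3.1 Problem Definition

Each detector $k\in\{1,\dots,K\}$ gives every point a score. Let $C_k(t)$, $R_k(t)$ and $V_k(t)$ count the clean points, the test points and the test inliers with score at least $t$. Reporting these test points gives $\mathrm{FDP}=V_k(t)/(R_k(t)\vee1)$, and $\mathrm{FDR}=\mathbb E(\mathrm{FDP})$.

**Problem.** *Choose* $(k,t)$ from the data to make $R_k(t)$ large, *subject to* $\mathrm{FDR}\le\alpha$.

### 3.2 Construction of AutoMS-C

Each rule below declares some pairs $(k,t)$ admissible and reports an admissible set of largest size. Ties are broken arbitrarily. If no pair is admissible, nothing is reported.

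**AutoMS with floor $A>0$** admits $(k,t)$ when
$$\max\{nC_k(t)/m,\ A\}\le\alpha R_k(t).\tag{1}$$
The rule analyzed in [1] imposes the stronger condition $A<nC_k(t)/m\le\alpha R_k(t)$, with $A$ denoted $A_n$. Theorem 1 holds for both versions.

**Corrected AutoMS**, written AutoMS-C$(L)$, has no floor parameter. It admits $(k,t)$ when $R_k(t)\ge1$ and
$$\frac{nC_k(t)}{mR_k(t)}\le\alpha\{1-\varepsilon_L(R_k(t))\},\qquad \varepsilon_L(r)=\sqrt{\frac{2L}{\alpha qr}}.\tag{2}$$
The choice $L=0$ is AutoMS without a floor, the form suggested for practice in [1]. Our choice is
$$L_K=\log K+\tfrac12\log\log(eK)+10 .$$

**Algorithm 1** (AutoMS-C)

1. **Input:** $\mathcal D$, $\mathcal U$, the level $\alpha$ and $K$ detectors.
2. For each detector, sort the $m+n$ scores and find the largest set satisfying (2) with $L=L_K$.
3. **Output:** the largest of these sets, with its detector.

**Rationale.** Suppose that $\pi_1$ is small and a set has $R$ discoveries and FDP near $\alpha$. The estimate $nC/(mR)$ then has standard error about $\sqrt{\alpha/(qR)}$. The most optimistic of $K$ estimates can be too low by about $\sqrt{2\log K}$ standard errors, and (2) subtracts this amount.

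**Why no iterated logarithm.** The procedure ends with a small set only if no large set is admissible. Relabeling a clean point as a test point makes this event less likely, while it makes an overoptimistic estimate more likely. For independent labels the two events would therefore be negatively correlated. We show that fixing the sample sizes adds only an error proportional to $\pi_1$. This is absorbed by the slack from using $n$ instead of $n_0$ in (2).

## 4 Statistical Performance Guarantees

We begin with the Jackknife scores of [1]. Test points are scored by $S_k$, trained on $\mathcal D$. The point $\tilde Z_j$ is scored by $S_k^{[-j]}$, trained on $\mathcal D\setminus\{\tilde Z_j\}$. Let $Z\sim\mathbb P_0$ be independent of $\mathcal D$.

**Assumption 1** (Density). For every $k$, the conditional density of $S_k(Z)$ given $\mathcal D$ is at most $c_f$.

**Assumption 2** (Stability). For every $k$ there is a fixed function $\mu_k$ with $\mathbb P(|S_k(Z)-\mu_k(Z)|>\kappa)\le\zeta$. The same holds with each $S_k^{[-j]}$ in place of $S_k$.

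These are the first two assumptions of [1], as used there. We drop its third assumption, on rates.

**Theorem 1** (AutoMS with the Jackknife). *Let $0<\alpha<1$ and suppose Assumptions 1–2 hold. Put $u(y)=\sqrt{2y/(qA)}$ and $F(y)=1+u(y)+u(y)^2$.*

*(i) For every $0<\delta<1$, with probability at least $1-\delta$, all pairs satisfying (1) have*
$$\mathrm{FDP}\le\alpha\,F\Big(\log\frac{6K}\delta\Big)\Big[1+\frac nA\Big(8c_f\kappa+\frac{6K\zeta}\delta\Big)\Big].$$
*Any rule that selects among these pairs has*
$$\mathrm{FDR}\le\alpha\,F\big(\log(2eK)\big)\Big[1+\frac nA(8c_f\kappa+4K\zeta)\Big].$$

*(ii) Fix $\alpha$ and $c_f$. Let $m,n,K,A,\kappa,\zeta$ vary so that $A/n\to0$ and $qA\to\infty$. The worst-case FDR of AutoMS, over all distributions and detectors satisfying Assumptions 1–2, has limit superior at most $\alpha$ if and only if*
$$\frac{\log K}{qA}\to0,\qquad \frac{n\kappa}A\to0,\qquad \frac{nK\zeta}A\to0 .\tag{3}$$

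The table compares this with the main theorem of [1].

| | Zhang et al. [1] | Theorem 1 |
|---|---|---|
| Order of the sampling error in $\mathrm{FDP}/\alpha$ | at least $\sqrt{K/(\delta qA^{2/3})}$ | $\sqrt{\log(6K/\delta)/(qA)}$ |
| Number of detectors | $K=o(A^{2/3}/m)$ | $\log K=o(qA)$ |
| Size of instability | $\kappa=o(1/(nK))$ | $\kappa=o(A/n)$ |
| Probability of instability | $\zeta=o(1/(nK))$ | $\zeta=o(A/(nK))$ |

By part (ii), these Jackknife scores need stability. For exact control we use the usual condition of conformal inference instead.

**Assumption 3** (Exchangeability). Given the score vectors in $\mathbb R^K$ of the outliers, the score vectors of the $m$ clean points and $n_0$ test inliers are exchangeable. Almost surely, no detector has tied scores.

After random tie-breaking, this holds for detectors trained on a separate sample. It also holds without splitting if each point of $\mathcal D\cup\mathcal U$ is scored by a symmetric algorithm trained on the other $m+n-1$ points, as in [10, 11].

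**Theorem 2** (FDR control). *Suppose Assumption 3 holds and $0<\alpha\le1/2$. Write $\varepsilon=\varepsilon_{L_K}$, with $\varepsilon(0)=\infty$. For all $m,n,K\ge1$:*

*(i) AutoMS-C$(L_K)$ has $\mathrm{FDR}\le\alpha$. If AutoMS at some level $\alpha'$ makes $R'$ discoveries and $\alpha'\le\alpha\{1-\varepsilon(R')\}$, then AutoMS-C$(L_K)$ makes at least $R'$ discoveries on the same data.*

*(ii) Let $R$ be the number of discoveries of AutoMS with no floor and no correction, and let $\hat\varepsilon=\varepsilon(R)$. This procedure has*
$$\mathrm{FDR}\le\alpha+\alpha\,\mathbb E\big[(\hat\varepsilon+\hat\varepsilon^2)\mathbb I(\hat\varepsilon\le\tfrac12)\big]+\mathbb P(\tfrac12<\hat\varepsilon<\infty).$$

Let $e_K$ be the expected maximum of $K$ independent standard normal variables.

**Theorem 3** (Optimality). *Fix $K\ge2$, $0<\alpha<1$ and $L\ge0$. Let the inliers be uniform on $[0,1]^K$, let the outliers be uniform on $[2,3]^K$, and let $S_k(z)=z_k$. Put $r=n_1/(1-\alpha)$, and let $qr\to\infty$ and $\pi_1^2qr\to0$. Every procedure that always makes at least as many discoveries as AutoMS-C$(L)$ has*
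$$\mathrm{FDR}\ge\alpha+\big(e_K-\sqrt{2L}-o(1)\big)\sqrt{\frac\alpha{qr}} .$$

The proofs are in Appendix A.

*Remark 1* (The price of selection). Let $L_K^*$ be the infimum of those $L$ for which some procedure controls the FDR under Assumption 3 and always makes at least as many discoveries as AutoMS-C$(L)$. Theorems 2 and 3 give $e_K^2/2\le L_K^*\le L_K$. Since $e_K^2=2\log K-\log\log K+O(1)$,
$$|L_K^*-\log K|\le\tfrac12\log\log K+O(1),\qquad \sqrt{2L_K}-e_K\to0\quad(K\to\infty).$$

*Remark 2* (The bias of AutoMS). Take $L=0$ in Theorem 3. In that example $R\ge n_1$ always, and the proof shows that $R\ge(1-o_P(1))r$. Together with Theorem 2(ii), this places the excess FDR of uncorrected AutoMS between $e_K-o(1)$ and $\sqrt{2L_K}+o(1)$ times $\sqrt{\alpha/(qr)}$.

## 5 An Example and Evaluation

We compare AutoMS-C analytically with rules that give each test point $i$ the detector maximizing a proxy for the number of BH discoveries. Two such proxies are:

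(a) Pool the score of $i$ with the clean scores, use the largest of them as the test score and the rest as clean scores, and run conformal BH. This is the best-model rule of [11, Sect. 3.3.1].

(b) Add $i$ to the clean sample and set its p-value to zero. Give each other test point the fraction of these $m+1$ scores that are at least its own, and run BH. This auxiliary count is of the kind used in [10] and [12, Eq. (5)].

**Proposition 1.** *Let $K=2$ and $n_1=2\ell$, with $\alpha q\ell\ge2L_2$. There are fixed scores for which, almost surely, AutoMS-C$(L_2)$ finds at least $\ell$ outliers, while both proxies give every outlier a detector under which its conformal p-value is one.*

Thus exact validity alone does not protect the discoveries of the best candidate. The proposition concerns these two selection rules, not variants that combine scores or boost e-values.

The correction has a cost in small samples. AutoMS-C$(L_K)$ reports a set only if $\alpha qR\ge2L_K$, and the constant 10 in $L_K$ is not optimized. The synthetic experiments of [1] have $\alpha qR\approx10$, which is below this requirement. In that range the methods of [10–12] may well be preferable.

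## 6 Conclusion

Keeping the largest of $K$ discovery sets costs about $\sqrt{2\log K}$ standard errors of the estimated FDP. Paying this amount gives finite-sample FDR control at every scale, and no procedure can pay asymptotically less. For the Jackknife version of AutoMS, the three conditions in (3) characterize asymptotic validity. The second-order term of $L_K^*$, and its value for small $K$, remain open.

## References

[1] Y. Zhang, H. Jiang, H. Ren, C. Zou, D. Dou. AutoMS: Automatic model selection for novelty detection with error rate control. *NeurIPS*, 2022.

[2] Y. Benjamini, Y. Hochberg. Controlling the false discovery rate. *JRSS B*, 1995.

[3] S. Bates, E. Candès, L. Lei, Y. Romano, M. Sesia. Testing for outliers with conformal p-values. *Ann. Statist.*, 2023.

[4] D. Mary, E. Roquain. Semi-supervised multiple testing. *Electron. J. Stat.*, 2022.

[5] A. Marandon, L. Lei, D. Mary, E. Roquain. Adaptive novelty detection with false discovery rate guarantee. *Ann. Statist.*, 2024.

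[6] U. Gazin, G. Blanchard, E. Roquain. Transductive conformal inference with adaptive scores. arXiv:2310.18108.

[7] Z. Song, Y. Jin, E. Candès. Everywhere valid bounds on false discovery proportions in conformal inference. arXiv:2605.20726.

[8] E. Katsevich, A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *Ann. Statist.*, 2020.

[9] Z. Liang, M. Sesia, W. Sun. Integrative conformal p-values for out-of-distribution testing with labelled outliers. *JRSS B*, 2024.

[10] T. Bai, Y. Jin. Optimized conformal selection. arXiv:2411.17983.

[11] J. Lee, I. Popov, Z. Ren. Full conformal novelty detection. arXiv:2501.02703.

[12] Y. Huo, X. Wu, C. Zou, H. Ren. Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085.

[13] Y. Yang, A. K. Kuchibhotla. Selection and aggregation of conformal prediction sets. arXiv:2104.13871.

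[14] S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Ann. Statist.*, 2021.

[15] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

[16] D. M. Kane. The average sensitivity of an intersection of half spaces. arXiv:1309.2987.

[17] P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

[18] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[19] R. Kaas, J. M. Buhrman. Mean, median and mode in binomial distributions. *Statist. Neerlandica*, 1980.

## A Proofs

We may assume $n_0\ge1$. Put $N=m+n_0$ and $p_0=n_0/N$. A label vector $\xi\in\{0,1\}^N$ marks test inliers by 1 and clean points by 0. Under $\mathbb P$ it is uniform among vectors with $n_0$ ones. Under $\mathbb Q$ its entries are i.i.d. Bernoulli$(p_0)$. We write $|\xi_I|$ for the number of ones in a set $I$ of coordinates.

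For $0<x<1$ let $\phi(x)=-\log(1-x)$, so that
$$\phi(x)\le x+\frac{x^2}{2(1-x)}.\tag{4}$$
Given an ordering of the labels, let $v(a)$ and $c(a)$ count the ones and zeros among the first $a$. Define
$$X_x(a)=xq\,v(a)-\pi_0\phi(x)\,p\,c(a),\qquad H_x=\max_{0\le a\le N}X_x(a).$$

We use three classical facts.

- Under a product measure on $\{0,1\}^I$, an increasing function and a decreasing function have nonpositive covariance [15].
- A convex function of a hypergeometric count has expectation at most that for the corresponding binomial count [18, Theorem 4].
- If the mean of a binomial distribution is an integer, it is a median [19].

### A.1 Proofs of the Theorems

**Proof of Theorem 1(i).** Fix $k$ and write $\bar F(w)=\mathbb P(\mu_k(Z)\ge w)$. For all $t$, Assumptions 1–2 give
$$\bar F(t-\kappa)-\bar F(t+\kappa)\le\beta:=1\wedge(4c_f\kappa+\zeta).$$
The randomized probability integral transform gives the $N$ inliers i.i.d. uniform variables $U$ such that, almost surely and for all $w$, a point has $\mu_k\ge w$ exactly when $U\le\bar F(w)$. For test inliers put $U'=U-\beta \bmod 1$, and let $B_k$ count the test inliers with $U\le\beta$.

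Let $N_k$ and $\tilde N_k$ count the test inliers and the clean points whose score differs from $\mu_k$ by more than $\kappa$. With $s=\bar F(t+\kappa)$,
$$V_k(t)\le\#\{\text{test inliers}:U'\le s\}+B_k+N_k,$$
$$\#\{\text{clean points}:U\le s\}\le C_k(t)+\tilde N_k .$$
The clean values $U$ and the test values $U'$ are i.i.d. uniform. Sorting them therefore gives labels with law $\mathbb P$. Let $H$ be the maximum over $k$ of the resulting $H_x$, and put
$$Y=\max_k(B_k-2n\beta)_+,\qquad T=\sum_k(N_k+n\tilde N_k/m).$$

Condition (1) says that $pC_k(t)\le\alpha qR_k(t)$ and $A\le\alpha R_k(t)$. So every admissible pair satisfies
$$\frac{\mathrm{FDP}}\alpha\le\frac{\phi(x)}x\Big(1+\frac TA\Big)+\frac H{xqA}+\frac{Y+2n\beta}{A}.\tag{5}$$
Lemma 1 gives $\mathbb P(H>y)\le2Ke^{-y}$. Since $\mathbb Ee^{B_k}\le e^{2n\beta}$, we have $\mathbb P(Y>y)\le Ke^{-y}$. Also $\mathbb ET\le2Kn\zeta$.

Take $u=u(y)$ and $x=u/(1+u)$. Then $\phi(x)/x\le1+u/2$ by (4), while $y/(xqA)=(u+u^2)/2$ and $y/A\le u^2/2$. With $y$ in place of $H$ and $Y$, the right side of (5) is thus at most
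$$F(y)\{1+(T+2n\beta)/A\}.$$
For $y=\log(6K/\delta)$, we have $H\vee Y\le y$ and $T\le4Kn\zeta/\delta$ with probability at least $1-\delta$. This proves the FDP bound. For the FDR bound, take expectations in (5) with $y=\log(2eK)$, which bounds both $\mathbb EH$ and $\mathbb EY$. $\square$

**Proof of Theorem 1(ii).** Sufficiency follows from (i). For necessity, pass to a subsequence on which one of $\log K/(qA)$, $c_fn\kappa/A$ and $nK\zeta/A$ is at least some $\gamma>0$. Fix a small $b\in(0,\gamma/4)$ with $\alpha(1+2b)<1$.

Let $\mathbb P_0$ be uniform on $[0,1]^{K+1}$, let $\mu_k(z)=z_k/c_f$, and let all leave-one-out fits equal $\mu_k$. Place
$$n_1=\big\lceil A\{(1+b)/\alpha-(1+2b)\}\big\rceil=o(n)$$
outliers in $[3,4]^{K+1}$.

Call detector $k$ *lucky* if some threshold has $nC_k/m\le A$ and $V_k\ge(1+2b)A$. In that case lower the threshold until $C_k=\lfloor mA/n\rfloor+1$. Since $mA/n\to\infty$, eventually $A<nC_k/m\le(1+b)A\le\alpha R_k$. Both versions of AutoMS then make $R\ge n_1+(1+2b)A$ discoveries, and
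$$\mathrm{FDP}\ge1-\frac{n_1}R\ge\alpha\frac{1+2b}{1+b}-o(1).$$
It remains to make some detector lucky with probability tending to one.

*Case $c_fn\kappa/A\ge\gamma$.* Let $S_k=\mu_k+4bA/(c_fn)$. Take the threshold at which $\mu_k$ has tail mass $(1-b)A/n$. There $S_k$ has tail mass $(1+3b)A/n$, and the law of large numbers gives the claim.

*Case $nK\zeta/A\ge\gamma$.* Use the last coordinates of $\mathcal D$ to define a uniform index $J\in\{1,\dots,K\}$. Let
$$S_k(z)=\mu_k(z)+c_f^{-1}\,\mathbb I(k=J,\ z_k\le4bA/n).$$
Both assumptions hold, and detector $J$ has the same two tail masses as in the first case.

*Case $\log K\ge\gamma qA$.* Let $S_k=\mu_k$, so that the detectors are lucky independently. If $m\le n$, use tail mass $(1+3b)A/n$; the condition on $V_k$ then holds with probability tending to one. If $m>n$, use tail mass $(1-b)A/n$; the condition on $C_k$ then does.

The remaining condition asks an independent binomial count, with mean of order $qA$ and vanishing success probability, to deviate by a relative amount $O(b)$. By Stirling's formula this has probability at least $\exp\{-(cb^2+o(1))qA\}$, where $c$ is an absolute constant. Choosing $cb^2<\gamma$ finishes the proof. $\square$

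**Proof of Theorem 2.** The statement about discoveries is immediate from (2).

For the FDR bounds, condition on the outliers' score vectors and on the unordered collection of the other score vectors. The $K$ rankings are then fixed, and $\xi$ has law $\mathbb P$. It suffices to prove the bounds conditionally. Write $L=L_K\ge10$.

Both procedures report a largest set among the initial segments of the rankings whose counts satisfy $pC\le g(R)$. Here $g(r)=\alpha qr\{1-\varepsilon(r)\}$ in (i), and $g(r)=\alpha qr$ in (ii). Let $R,V,C$ be the counts of the selected segment, and put $\hat\varepsilon=\varepsilon(R)$.

Set $\eta=L^{-1/2}<1/3$ and $x_j=(1-\eta)^j$. When $\hat\varepsilon\le1$, let $\hat x=x_j$ for the $j\ge1$ with $x_j<\hat\varepsilon\le x_{j-1}$, and define
$$\hat X=\hat xqV-\pi_0\phi(\hat x)pC,\qquad \Xi=\hat\varepsilon\,(\hat X-L+2)_+ .$$
When $\hat\varepsilon>1$, put $\Xi=0$. The variable
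$$\Psi=1-\frac{L\pi_1+(\hat\varepsilon\wedge1)-3\Xi}{4L}$$
is nonnegative, and Lemma 5 states that $\mathbb E\Psi\le1$.

Suppose $\hat\varepsilon\le1$. Put $h=\alpha qR=2L/\hat\varepsilon^2$ and $w=1/(\hat xh)$. Since $1-\eta\le\hat x/\hat\varepsilon<1$,
$$\frac{\hat\varepsilon}{2L}\le w\le\frac{3\hat\varepsilon}{4L},\qquad h\Big(\hat\varepsilon\hat x-\frac{\hat x^2}2\Big)\ge L(1-\eta^2)=L-1.\tag{6}$$
Moreover, $\mathrm{FDP}/\alpha=qV/h=w\{\hat X+\pi_0\phi(\hat x)pC\}$.

(i) If $R=0$, then $\mathrm{FDP}=0\le\alpha\Psi$. Otherwise $\hat\varepsilon\le1$ and $pC\le(1-\hat\varepsilon)h$. By (4) and (6),
$$\phi(\hat x)pC\le h\big(\hat x-\hat\varepsilon\hat x+\hat x^2/2\big)\le\hat xh-(L-1).$$
Therefore
$$\frac{\mathrm{FDP}}\alpha\le\pi_0+w\{\hat X-\pi_0(L-1)\}=1-\pi_1\{1-w(L-1)\}-w+w(\hat X-L+2)\le\Psi ,$$
where the last step uses the bounds on $w$. Taking expectations proves (i).

(ii) If $\hat\varepsilon\le1/2$, then $pC\le h$ and $\phi(\hat x)/\hat x\le1+\hat x/2+\hat\varepsilon^2$. By (6), $\hat x/2+w(L-1)\le\hat\varepsilon$. Hence
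$$\frac{\mathrm{FDP}}\alpha\le\pi_0+\hat\varepsilon+\hat\varepsilon^2-w+w(\hat X-L+2)\le\Psi+\hat\varepsilon+\hat\varepsilon^2 .$$
If $\hat\varepsilon>1/2$, then $\mathrm{FDP}\le\alpha\Psi+\mathbb I(R\ge1)$. Taking expectations proves (ii). $\square$

**Proof of Theorem 3.** Put $\sigma^2=\alpha r/q$. The hypotheses give $\pi_1\to0$, $\sigma/r\to0$, $q\sigma\to\infty$ and $\pi_1r/\sigma\to0$. At the threshold with inlier tail mass $(\alpha r+y\sigma)/n$, define
$$v_k(y)=\frac{V_k-\alpha r}{\sigma},\qquad c_k(y)=\frac{nC_k/m-\alpha r}{\sigma} .$$
Then $R_k=r+\sigma v_k(y)$, and (2) becomes
$$c_k(y)-\alpha v_k(y)\le-\sqrt{2LR_k/r}.\tag{7}$$

The variables $v_k(0)$ and $c_k(0)$ are tight. By the central limit theorem for binomial counts, the differences $\Gamma_k=v_k(0)-c_k(0)$ converge jointly to independent standard normal variables.

The increments $v_k(y)-v_k(0)$ and $c_k(y)-c_k(0)$ have mean $y+o(1)$ and variance at most $|y|/(q\sigma)$. They therefore equal $y+o_P(1)$. By monotonicity in $y$, this holds uniformly on compact sets.

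Fix $b>0$ and choose the tight random value $y$ for which
$$(1-\alpha)\{v_k(0)+y\}=\Gamma_k-\sqrt{2L}-b.$$
The left side of (7) is then $-\sqrt{2L}-b+o_P(1)$, so (7) holds with probability tending to one. As $b$ is arbitrary, the given procedure makes
$$R\ge r+\frac\sigma{1-\alpha}\big\{\max_k\Gamma_k-\sqrt{2L}-o_P(1)\big\}$$
discoveries. At most $n_1=(1-\alpha)r$ of them are true, so $\mathrm{FDP}-\alpha\ge(1-\alpha)(1-r/R)$. Thus
$$\Delta:=(\mathrm{FDP}-\alpha)\,r/\sigma\ge\max_k\Gamma_k-\sqrt{2L}-o_P(1).$$

To take expectations we bound the lower tail. Always $\Delta\ge-\alpha r/\sigma$. For $1\le y\le\alpha r/\sigma$, the variables $v_1(-y)$ and $c_1(-y)$ have variance at most one and mean $-y+o(1)$, uniformly in $y$. With probability $1-O(y^{-2})$, both lie within $(1-\alpha)y/4$ of $-y$.

Once $y$ exceeds a constant, this event implies (7), with $\max\{n_1,r-2y\sigma\}\le R_1\le r$. It then implies $\Delta\ge-2y$. So the negative parts of $\Delta$ are uniformly integrable, and Fatou's lemma gives $\liminf\mathbb E\Delta\ge e_K-\sqrt{2L}$. $\square$

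**Proof of Proposition 1.** Let $\mathbb P_0$ be uniform on $[0,1]$. Draw $\ell$ outliers uniformly from $[2,3]$ and $\ell$ from $[-3,-2]$. Let $S_1(z)=z$. Let $S_2(z)=z$ on $[0,1]$ and $S_2(z)=-z$ elsewhere.

Each detector ranks one group of outliers first and the other last. The first group satisfies (2), so the output of AutoMS-C has size at least $\ell$ and contains the first group of the selected detector.

The two detectors have the same collection of conformal p-values, and hence the same BH count $R_0$. This count includes the first group, since $1/(m+1)\le\alpha\ell/n$.

Fix an outlier $i$. For the detector that ranks $i$ in its first group, proxy (a) changes nothing and proxy (b) only lowers p-values that were already rejected. Both proxies equal $R_0$. For the other detector, both proxies keep all previous rejections and add one, so they are at least $R_0+1$. That detector is chosen, and it ranks $i$ below every clean point. $\square$

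### A.2 Some Lemmas

**Lemma 1** (Maximal inequality). *For $y\ge0$, $\mathbb Q(H_x>y)\le e^{-y}$ and $\mathbb P(H_x>y)\le2e^{-y}$.*

*Proof.* We have $p_0/(1-p_0)=\pi_0p/q$. So $e^{X_x(a)}$ is a $\mathbb Q$-supermartingale provided that
$$\pi_0p\,(e^{xq}-1)\le q\{1-(1-x)^{\pi_0p}\}.$$
Both sides vanish at $x=0$. Their derivatives are ordered because $e^{xq}\le(1-x)^{-q}\le(1-x)^{\pi_0p-1}$. Ville's inequality gives the first bound.

The event $\{H_x>y\}$ is increasing in $\xi$, so its probability given the number of ones is nondecreasing in that number. Under $\mathbb Q$, this number is at least $n_0$ with probability at least $1/2$. The second bound follows. $\square$

**Lemma 2** (Urn comparison). *If $|I|=a<N$, then $\mathbb P(\xi_I=\omega)\le(1-a/N)^{-1}\mathbb Q(\xi_I=\omega)$ for all $\omega$. Consequently $\mathbb E_{\mathbb Q}f\le\mathbb Ef+a/N$ for every $[0,1]$-valued function $f$ of $\xi_I$.*

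*Proof.* We may assume that $\omega$ has $v\le n_0$ ones and $c\le m$ zeros. The ratio of the two probabilities is
$$\prod_{i=0}^{v-1}(1-i/n_0)\prod_{i=0}^{c-1}(1-i/m)\Big/\prod_{i=0}^{a-1}(1-i/N).$$
Sort the fractions $i/n_0$ and $i/m$ in the numerator as $y_0\le\dots\le y_{a-1}$. At most $Ny+2$ of them are at most $y$, so $y_i\ge(i-1)/N$. The numerator is therefore at most $\prod_{i=0}^{a-2}(1-i/N)$, which proves the first claim.

It follows that the $\mathbb Q$-law of $\xi_I$ is a mixture giving weight $1-a/N$ to its $\mathbb P$-law. This proves the second claim. $\square$

The next lemma is a version of Kane's argument [16] for a fixed number of ones.

**Lemma 3** (Sensitivity). *Let $B_1,\dots,B_K\subset\{0,1\}^M$ be decreasing events, where $B_k$ is determined by a set $I_k$ of $\gamma M$ coordinates. Let $\mathbb P_s$ be uniform on vectors with $s$ ones. Put $f(s)=\mathbb P_s(\bigcap_kB_k)$ and $\Delta_s=\mathbb E_s\max_k\big||\xi_{I_k}|-\gamma s\big|$. For $0\le s<M$,*
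$$0\le(1-\gamma)\{f(s)-f(s+1)\}\le\frac{\Delta_{s+1}}{s+1}+\frac{\Delta_s}{M-s}.$$

*Proof.* Draw $\xi\sim\mathbb P_s$ and change a uniformly chosen zero, at position $i$, to one. This gives $\xi'\sim\mathbb P_{s+1}$. Let $J$ be the least $k$ with $\xi\notin B_k$, or $\infty$ if there is none. Define $J'$ from $\xi'$ in the same way, and put $I_\infty=\emptyset$.

We have $J'\le J$, and $J'<J$ forces $i\in I_{J'}$. Hence
$$\mathbb I(J'<J=\infty)\le\mathbb I(i\in I_{J'})-\mathbb I(i\in I_J).$$
The left side has mean $f(s)-f(s+1)$. Given $\xi'$, the position $i$ is uniform among its ones. Given $\xi$, it is uniform among its zeros. Therefore
$$\mathbb P(i\in I_{J'})\le\gamma\{1-f(s+1)\}+\frac{\Delta_{s+1}}{s+1},\qquad \mathbb P(i\in I_J)\ge\gamma\{1-f(s)\}-\frac{\Delta_s}{M-s}.$$
Subtracting and rearranging gives the result. $\square$

**Lemma 4** (Approximate Harris inequality). *Let $L\ge10\vee\log(2K)$, $d=e^{2-L}$ and $|I|=a\le\bar a\le N/6$. Let $B$ be an intersection of $K$ decreasing events, each determined by $\bar a$ coordinates. Let $G\ge0$ be an increasing function of $\xi_I$ with $\mathbb Q(G>y)\le de^{-y}$ for $y\ge0$. Suppose that*
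$$\sigma^2\ge L\vee ap_0(1-p_0),\qquad \bar\sigma^2\ge L\vee\tfrac32\bar ap_0(1-p_0),\qquad \nu:=(N-a)p_0(1-p_0)\ge2 .$$
*Then*
$$\mathbb E[G\,\mathbb I_B]\le\frac{6d}5\Big\{\mathbb P(B)+\frac aN+\frac{15L\sigma\bar\sigma}\nu\Big\}.$$

*Proof.* Let $Y$ be a binomial or hypergeometric count whose binomial variance is at most $\tau^2$, where $\tau^2\ge L$. The bound $e^z\le1+z+z^2$ for $|z|\le1$, together with [18], gives
$$\mathbb E\exp\big(\sqrt L\,|Y-\mathbb EY|/\tau\big)\le2e^L.\tag{8}$$
By Jensen's inequality, the expected maximum of $K$ such deviations $|Y-\mathbb EY|$ is at most $\tau\{L+\log(2K)\}/\sqrt L\le2\tau\sqrt L$.

Put $M=N-a$ and $s_0=p_0M$. Let $f(\omega,s)$ be the probability of $B$ when $\xi_I=\omega$ and $s$ ones are placed uniformly outside $I$. Interpolate linearly in $s$. The function $f_0(\omega)=f(\omega,s_0)$ is decreasing in $\omega$.

For fixed $\omega$, apply Lemma 3 outside $I$, enlarging the determining sets to size $\bar a$. Here $\gamma=\bar a/M\le1/5$. Note that $\nu\le s_0\wedge(M-s_0)$ and $1/s_0+1/(M-s_0)=1/\nu$.

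Suppose that $s$ and $s+1$ are within $\nu/2$ of $s_0$. The binomial variances in Lemma 3 are then at most $\bar\sigma^2$, and $1/(s+1)+1/(M-s)\le2/\nu$. Thus
$$|f(\omega,s+1)-f(\omega,s)|\le\rho:=5\bar\sigma\sqrt L/\nu .$$
It follows that $|f(\omega,s)-f_0(\omega)|\le\rho|s-s_0|$ for integers $s$ within $\nu/2$ of $s_0$. For all other $s$ this bound is trivial, because its right side exceeds one.

Under $\mathbb P$, the number of ones outside $I$ differs from $s_0$ by $D=\big||\xi_I|-p_0a\big|$. So $|\mathbb P(B\mid\xi_I)-f_0|\le\rho D$. By Lemma 2, Harris's inequality and $\mathbb E_{\mathbb Q}G\le d$,
$$\mathbb E[G\,\mathbb I_B]\le\tfrac65\,\mathbb E_{\mathbb Q}[G(f_0+\rho D)]\le\tfrac65\big\{d\,\mathbb E_{\mathbb Q}f_0+\rho\,\mathbb E_{\mathbb Q}[GD]\big\}.$$
Lemma 2 and $\mathbb ED\le\sigma$ give $\mathbb E_{\mathbb Q}f_0\le\mathbb P(B)+\rho\sigma+a/N$.

Finally, put $y=\sqrt LD/\sigma$. Then
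$$Gy\le2LG+G(y-2L)_+\le2LG+G^2/2+e^{y-2L}.$$
Since $\mathbb E_{\mathbb Q}G^2\le2d$, (8) yields $\mathbb E_{\mathbb Q}[GD]\le(2L+2)d\sigma/\sqrt L$. The lemma follows from $1+(2L+2)/\sqrt L\le3\sqrt L$. $\square$

**Lemma 5** (Overshoot). *In the setting of the proof of Theorem 2, put $\mathcal E=\mathbb E(\hat\varepsilon\wedge1)$. Then $\mathbb E\Xi\le(\mathcal E+L\pi_1)/3$.*

*Proof.* *Step 1: decomposition by scale.* Let $d=e^{2-L}$. Define the real number $r_j$ by $\varepsilon(r_j)=x_j$, and put $a_j=N\wedge\lfloor r_j/p\rfloor$. Order the labels by ranking $k$ and set
$$G_{jk}=\Big(\max_{a\le a_j}X_{x_j}(a)-L+2\Big)_+ .$$
This is an increasing function of the first $a_j$ labels. By Lemma 1, $\mathbb Q(G_{jk}>y)\le de^{-y}$ and $\mathbb EG_{jk}\le2d$.

An admissible segment with $r$ test points has length at most $r+qr/p=r/p$. Therefore
$$\Xi\le\sum_{j\ge1}\sum_kx_{j-1}G_{jk}\,\mathbb I(R<r_j).\tag{9}$$
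Summing geometric series gives
$$\sum_{j\ge1}x_{j-1}=\sqrt L,\qquad\sum_{j\ge1:\,x_j<y}x_{j-1}\le\tfrac32\sqrt L\,(y\wedge1).\tag{10}$$
Since $L\le10\log(eK)$, we have $Kd\sqrt L\le\sqrt{10}\,e^{-8}<1/900$. It thus suffices to prove
$$\mathbb E\Xi\le300\,Kd\sqrt L\,(\mathcal E+L\pi_1).\tag{11}$$
By (9) and (10), $\mathbb E\Xi\le2Kd\sqrt L$. This proves (11) when $\mathcal E+L\pi_1\ge1/5$. From now on we may assume $\mathcal E<1/5$ and $\pi_1<1/50$.

*Step 2: the largest relevant scale.* Put $\bar r=\max\{8n_1,25L/q\}$ and $\bar\varepsilon=\varepsilon(\bar r)$. If $R>\bar r$, then $V\ge7R/8$ and $pC\le qR/2$. The selected ranking then has
$$H_{1/2}\ge\big(\tfrac7{16}-\tfrac12\log2\big)qR>0.09\,q\bar r.$$
By Lemma 1 and $q\bar r\ge25L\ge250$,
$$\mathbb P(R>\bar r)\le e^{L-0.09q\bar r}\le e^{-0.05q\bar r}\le(q\bar r)^{-1/2}\le\tfrac12\wedge\bar\varepsilon .$$
Hence $\mathcal E\ge(\bar\varepsilon\wedge1)/2$, and so $\bar\varepsilon\le2\mathcal E<2/5$. The value $\bar r=25L/q$ would give $\bar\varepsilon=\sqrt{2/(25\alpha)}\ge2/5$. We conclude that $\bar r=8n_1$.

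By (10), the terms of (9) with $r_j>\bar r$ have total mean at most $3Kd\sqrt L\,\bar\varepsilon\le6Kd\sqrt L\,\mathcal E$.

*Step 3: the remaining scales.* Let $r_j\le\bar r$. For an arbitrary label vector, let $E_{kr}$ be the event that some initial segment of ranking $k$ has exactly $r$ test points and at most $g(r)/p$ clean points. Outliers always count as test points.

The event $E_{kr}$ is increasing: after a zero is changed to one, the segment can be shortened to hold exactly $r$ test points again. It is determined by the first $\lfloor r/p\rfloor$ labels of ranking $k$. So
$$B^{(j)}=\bigcap_k\ \bigcap_{r_j\le r\le\bar r}E_{kr}^c$$
has the form required in Lemma 4, with $\bar a=\lfloor\bar r/p\rfloor$. Moreover,
$$\{R<r_j\}\subset B^{(j)}\subset\{R<r_j\}\cup\{R>\bar r\}.$$

We check the other conditions of Lemma 4. For every $r>0$,
$$\frac{r}{pN}\le\frac r{n_0},\qquad \frac rp\,p_0(1-p_0)\le\frac{qr}{\pi_0}.$$
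The first bound gives $\bar a/N\le8/49<1/6$. The second, with $qr_j\ge4L$, allows $\sigma^2=2qr_j$ and $\bar\sigma^2=2q\bar r$. Also $\nu\ge\frac56\pi_0qn\ge\frac45qn\ge2$. Consequently,
$$\frac{a_j}N+\frac{15L\sigma\bar\sigma}\nu\le38L\frac{\sqrt{r_j\bar r}}n=304\,L\pi_1\frac{\bar\varepsilon}{x_j},$$
and Lemma 4 gives
$$\mathbb E[G_{jk}\mathbb I(R<r_j)]\le\frac{6d}5\Big\{\mathbb P(\hat\varepsilon>x_j)+2\mathcal E+304\,L\pi_1\frac{\bar\varepsilon}{x_j}\Big\}.$$

Multiply by $x_{j-1}$, and sum over $k$ and over the $j$ with $x_j\ge\bar\varepsilon$. By (10), the first two terms contribute at most $4.2\,Kd\sqrt L\,\mathcal E$.

There are at most $\sqrt L\log(1/\bar\varepsilon)$ such $j$. Since $x_{j-1}/x_j\le3/2$ and $\bar\varepsilon\log(1/\bar\varepsilon)\le1/e$, the third term contributes at most $202\,Kd\sqrt L\,L\pi_1$. Adding the contribution of Step 2 proves (11). $\square$
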